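# A Short Proof of the Convergence of Efficient Solutions in Semi-Infinite Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Anh, Day and Duy on the upper convergence of efficient solutions to uniformly perturbed semi-infinite set optimization problems. We keep their hypotheses on the constraints (a compact convex domain, cone semicontinuity, generalized quasiconvexity and a Slater point) and their converse property. Applying this property to objective maps shifted at a single point removes the passage to the limit in the set order. Consequently, the objective map needs only bounded values, in place of continuity and compact values. We also prove their lower convergence theorem, for continuous compact-valued objectives under a domination property.

**Keywords:** Set optimization, semi-infinite constraints, efficient solution, converse property, Slater condition.

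**2020 Mathematics Subject Classification:** 49J53, 90C31, 90C34.

## 1. Introduction

In set optimization, feasible points are compared through an order relation between the values of a set-valued objective map [9]. A basic stability question is whether efficient solutions of approximating problems accumulate only at efficient solutions of the limit problem. This is called upper convergence, or external stability.

Gutiérrez et al. [5] treated such questions in the image space. Karuna and Lalitha [7, 8] obtained upper convergence of efficient solutions from strict quasiconvexity. Anh, Duy and Hien [2] used instead a converse property, which transfers an inequality between two objective values to nearby points; a condition of this kind appears in the parametric setting in Xu and Li [13]. For recent work on parametric problems, see [11].

Anh, Day and Duy [1] extended the converse property to perturbed objectives and proved upper convergence for semi-infinite problems [1, Theorem 4.2]. Their proof, the only one known to us, has two preparatory parts. The first establishes continuity of the constraint map. The second shows that the set order survives a joint limit in the points and the objective maps, provided that the limit map is continuous and compact-valued. An inequality is then transferred to the perturbed problems, reversed there by efficiency, and carried back to the limit problem.

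Our observation is that nothing has to be carried back. At an efficient point, a feasible competitor can at best produce a tie, and an arbitrarily small translation of the competitor's value breaks that tie. The translated objectives still converge uniformly, so they contradict the converse property directly. This argument uses no semicontinuity of set-valued maps and treats the upper and lower set orders together. It works for every objective with bounded values that has the converse property. The constraints are handled by one two-sided cone inequality.

Section 2 fixes the setting, and Section 3 proves the two facts about feasible points that we need. Section 4 contains the proof of the main theorem, followed by the companion result on lower convergence [1, Theorem 4.5]. The proofs invoke no result from the papers cited.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real metric linear spaces, with translation-invariant metrics denoted by $d$ (see Remark 2.3). A set is *bounded* if every neighborhood of $0$ absorbs it; in particular, compact sets are bounded. The cones $C\subset Y$ and $K\subset Z$ are closed, convex and pointed, and $\operatorname{int}K\ne\emptyset$. In $Z$, we write $a\preceq_K b$ if $b-a\in K$. For nonempty $S,S'\subset Y$, put

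$$S\preceq^u_C S'\iff S\subset S'-C,\qquad S\preceq^l_C S'\iff S'\subset S+C.$$

We fix $\alpha\in\{u,l\}$ and abbreviate $\preceq^\alpha_C$ to $\preceq$. This relation is reflexive and transitive, and it is preserved when both sets are translated by the same vector.

Let $A\subset X$ be nonempty, compact and convex, and let $T$ be a nonempty compact metric space. A *problem* is a pair $p=(h,F)$ of arbitrary maps $h:A\times T\to Z$ and $F:A\rightrightarrows Y$, where $F$ has nonempty values. Its feasible and efficient sets are

$$M(h)=\{x\in A\mid h(x,t)\preceq_K0\ \text{ for all } t\in T\},$$

$$\operatorname{Eff}^\alpha(p)=\{x\in M(h)\mid \text{for all } y\in M(h),\ F(y)\preceq F(x)\Rightarrow F(x)\preceq F(y)\}.$$

With $H$ denoting the Hausdorff distance, $h_n\to h_0$ and $F_n\to F_0$ mean, respectively,

$$\sup_{(x,t)\in A\times T}d(h_n(x,t),h_0(x,t))\to0,\qquad \sup_{x\in A}H(F_n(x),F_0(x))\to0.$$

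For $p_n=(h_n,F_n)$, we write $p_n\to p_0$ when both hold.

**Definition 2.1.** Let $g$ be a map from a metric space to $Z$.

(a) The map $g$ is *$K$-lower semicontinuous* ($K$-lsc) if, for each point $x$ and each neighborhood $V$ of $g(x)$, one has $g(x')\in V+K$ for all $x'$ near $x$. It is *$K$-upper semicontinuous* ($K$-usc) if the same holds with $V-K$.

(b) If its domain is $A$, then $g$ is *generalized $K$-quasiconvex* if $g(x)\in-K$ and $g(x')\in-\operatorname{int}K$ imply $g((1-\lambda)x+\lambda x')\in-\operatorname{int}K$ for all $\lambda\in(0,1)$.

**Definition 2.2.** [1, Definition 2.2(a)] The problem $p_0=(h_0,F_0)$ has the *$\alpha$-converse property* if the following holds. Whenever $x,y\in A$ are distinct and $F_0(y)\preceq F_0(x)$, all sequences $x_n\to x$, $y_n\to y$ in $A$ and $G_n\to F_0$ satisfy $G_n(y_n)\preceq G_n(x_n)$ for at least one $n$.

**Remark 2.3.** Translation invariance is implicit in the distance estimates of [1, Lemmas 3.1 and 3.3], and without this convention [1, Theorem 4.2] would fail. Take $X=Y=Z=\mathbb R$, $C=K=\mathbb R_+$, $A=[0,1]$, a singleton $T$, and $F_n(x)=F_0(x)=\{x\}$. Let $h_0(0)=1$, $h_0(1)=-1$ and $h_0(x)=1/x$ otherwise. For $n\ge2$, obtain $h_n$ by changing the value at $1/n$ to $-n$. If $Z$ carries the metric $|a-b|/\sqrt{(1+a^2)(1+b^2)}$, then $p_n\to p_0$ and the other hypotheses hold. However, $\operatorname{Eff}^\alpha(p_n)=\{1/n\}$ and $\operatorname{Eff}^\alpha(p_0)=\{1\}$.

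## 3. Stability of the constraints

We impose on $h_0$ the hypotheses of [1, Theorem 3.4]:

- **(H1)** $h_0(x,\cdot)$ is $K$-usc on $T$ for each $x\in A$.
- **(H2)** $h_0(\cdot,t)$ is $K$-lsc and generalized $K$-quasiconvex on $A$ for each $t\in T$.
- **(H3)** There is a Slater point $\hat x\in A$, that is, $h_0(\hat x,t)\in-\operatorname{int}K$ for all $t\in T$.

**Lemma 3.1.** *Assume* (H1)–(H3), *and let $h_n\to h_0$.*

(a) *If $x_n\in M(h_n)$ and $x_n\to x$, then $x\in M(h_0)$.*

(b) *If $y\in M(h_0)$ and $\lambda\in(0,1)$, then $(1-\lambda)y+\lambda\hat x\in M(h_n)$ for all large $n$. Hence, along a subsequence, there are $y_n\in M(h_n)$ with $y_n\to y$.*

**Proof.** Fix $e\in\operatorname{int}K$. For each $\varepsilon>0$, the set $(\varepsilon e-K)\cap(-\varepsilon e+K)$ contains a ball about $0$. Thus, for all large $n$,

$$h_0-\varepsilon e\preceq_K h_n\preceq_K h_0+\varepsilon e\quad\text{on }A\times T.\tag{1}$$

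(a) Fix $t\in T$ and $\varepsilon>0$. By $K$-lower semicontinuity and (1), for large $n$,

$$h_0(x,t)\preceq_K h_0(x_n,t)+\varepsilon e\preceq_K h_n(x_n,t)+2\varepsilon e\preceq_K2\varepsilon e.$$

Since $K$ is closed, letting $\varepsilon\to0$ gives $h_0(x,t)\preceq_K0$.

(b) Put $z=(1-\lambda)y+\lambda\hat x$. The sets

$$\{t\in T\mid h_0(z,t)+\varepsilon e\in-\operatorname{int}K\},\qquad\varepsilon>0,$$

are open by (H1), cover $T$ by (H2) and (H3), and grow as $\varepsilon$ decreases. By compactness, one of them equals $T$. For that $\varepsilon$, (1) gives $z\in M(h_n)$ for all large $n$. For the last assertion, take $\lambda=1/2,1/3,\dots$ and choose corresponding indices in increasing order. □

**Remark 3.2.** Moving toward a Slater point is a classical device [6], and the Slater condition is used for semi-infinite problems in [1, 10]. Here (1) replaces the arguments by contradiction and the distance estimates in [1, Lemmas 3.1 and 3.3]. Although we do not need it, the lemma also yields [1, Theorem 3.4]. Since $A$ is compact, (a) makes $M$ upper semicontinuous and compact-valued at $h_0$, and (b) makes it lower semicontinuous there.

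## 4. Convergence of efficient solutions

The next lemma supplies the translation that breaks a tie.

**Lemma 4.1.** *Let $F_0$ have bounded values, let $F_n\to F_0$, and let $v\in Y\setminus(-C)$. Then, for all large $n$,*

$$F_n(y)+\lambda v\not\preceq F_n(y)\quad\text{for all }y\in A\text{ and }\lambda>0.\tag{2}$$

**Proof.** The closed set $v+C$ does not contain $0$, so it misses $W+W+W+W$ for some balanced neighborhood $W$ of $0$. For all large $n$, we have $F_n(y)\subset F_0(y)+W$ for every $y\in A$.

Suppose that such a set $S=F_n(y)$ satisfies $S+\lambda v\preceq S$. By translation and transitivity, $S+\mu v\preceq S$ for $\mu=\lambda,2\lambda,\dots$. For either $\alpha$, this implies $\mu v\in S-S-C$. For large $\mu$, we have $S\subset F_0(y)+W\subset\mu(W+W)$. Hence $v\in W+W+W+W-C$, contrary to the choice of $W$. □

We can now prove the main theorem. The case in which $F_0$ is continuous and compact-valued is [1, Theorem 4.2].

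**Theorem 4.2.** *Let $\alpha\in\{u,l\}$. Assume that $p_0=(h_0,F_0)$ satisfies* (H1)–(H3) *and has the $\alpha$-converse property, and that $F_0$ has bounded values. If $p_n\to p_0$ and $x_n\in\operatorname{Eff}^\alpha(p_n)$, then a subsequence of $\{x_n\}$ converges to a point of $\operatorname{Eff}^\alpha(p_0)$.*

**Proof.** By compactness of $A$ and Lemma 3.1(a), we may assume that $x_n\to x\in M(h_0)$. Suppose that $x$ is not efficient. Then some $y\in M(h_0)$ satisfies $F_0(y)\preceq F_0(x)$ and $F_0(x)\not\preceq F_0(y)$. In particular, $y\ne x$ and $Y\ne\{0\}$. As $C$ is pointed, we can fix $v\in Y\setminus(-C)$.

By Lemma 3.1(b), after passing to a further subsequence we have $y_n\in M(h_n)$ with $y_n\to y$. Discarding finitely many terms, we may assume that $y_n\ne x_n$ and that (2) holds for every $n$.

For each $n$, there is $v_n\in\{0,v/n\}$ such that

$$F_n(y_n)+v_n\not\preceq F_n(x_n).\tag{3}$$

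Indeed, if $v_n=0$ fails, then $F_n(x_n)\preceq F_n(y_n)$ because $x_n$ is efficient. If $v_n=v/n$ also fails, then $F_n(y_n)+v/n\preceq F_n(x_n)\preceq F_n(y_n)$, which contradicts (2).

Define $G_n(y_n)=F_n(y_n)+v_n$, and let $G_n=F_n$ elsewhere on $A$. Since $v_n\to0$, we have $G_n\to F_0$. But (3) says that $G_n(y_n)\not\preceq G_n(x_n)$ for every $n$, contradicting the converse property. □

The following example shows that the theorem covers objectives excluded in [1].

**Example 4.3.** Let $X=Y=Z=\mathbb R$, $C=K=\mathbb R_+$, $A=T=[0,1]$ and $h_0(x,t)=t/2-x$. Then (H1)–(H3) hold with $\hat x=1$. Put $f(x)=x$ for $x<1/2$ and $f(x)=x+1$ for $x\ge1/2$, and let $F_0(x)$ be the open interval $(f(x),f(x)+1)$.

For either $\alpha$, the relation $F_0(y)\preceq F_0(x)$ is equivalent to $y\le x$. Let $y<x$, $y_n\to y$, $x_n\to x$ and $G_n\to F_0$. Eventually $f(x_n)-f(y_n)\ge(x-y)/2$, and so, for large $n$,

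$$\inf G_n(y_n)<\inf G_n(x_n),\qquad\sup G_n(y_n)<\sup G_n(x_n).$$

Thus both converse properties hold, and Theorem 4.2 applies. No value of $F_0$ is compact, and $F_0$ is discontinuous at the unique efficient solution $1/2$.

**Remark 4.4.** (a) Iterating an inclusion and dividing by the number of steps, as in Lemma 4.1, is the idea behind Rådström's cancellation law [12]. Conic cancellation laws are studied in [4]. The new step here is to apply the converse property to $G_n$ rather than to $F_n$, which makes [1, Proposition 4.1] unnecessary for upper convergence.

(b) The argument does not depend on the freedom to use discontinuous maps in Definition 2.2. One may equally take

$$G_n(a)=F_n(a)+\frac{d(a,x_n)}{d(a,x_n)+d(a,y_n)}\,v_n,\qquad a\in A,$$

which is continuous and compact-valued whenever $F_n$ is.

We finish with lower convergence. Here the converse property is not assumed, and we follow the plan of [1], with the limit argument condensed into one chain of inclusions. Continuity of $F_0$ means upper and lower semicontinuity in the sense of Berge [3].

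Say that $p=(h,F)$ has the *domination property* if, for each $y\in M(h)$, there is $x\in\operatorname{Eff}^\alpha(p)$ with $F(x)\preceq F(y)$. The strong domination property of [1, Definition 2.2(c)] requires this along every sequence $p_n\to p_0$. Hence the next statement contains [1, Theorem 4.5].

**Theorem 4.5.** *Assume* (H1)–(H3), *and let $F_0$ be continuous and compact-valued. Let $p_n\to p_0$, where each $p_n$, $n\ge1$, has the domination property, and let $x\in\operatorname{Eff}^\alpha(p_0)$. Then $M(h_n)$ is empty for at most finitely many $n$. For the remaining $n$, there are $x_n\in\operatorname{Eff}^\alpha(p_n)$ with a subsequence converging to some $z\in M(h_0)$ such that $F_0(z)\preceq F_0(x)\preceq F_0(z)$.*

**Proof.** Lemma 3.1(b) gives the first assertion, and lets us choose $y_n\in M(h_n)$ for the remaining $n$ so that a subsequence tends to $x$. By domination, choose $x_n\in\operatorname{Eff}^\alpha(p_n)$ with $F_n(x_n)\preceq F_n(y_n)$. By compactness and Lemma 3.1(a), along a subsequence we have both $y_n\to x$ and $x_n\to z\in M(h_0)$.

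Let $\alpha=u$, $a\in F_0(z)$ and $r>0$, and write $B_r$ for the open ball of radius $r$ about $0$ in $Y$. For large $n$ in the subsequence,

$$\begin{aligned}a\in F_0(x_n)+B_r&\subset F_n(x_n)+B_{2r}\subset F_n(y_n)-C+B_{2r}\\&\subset F_0(y_n)-C+B_{3r}\subset F_0(x)-C+B_{4r}.\end{aligned}$$

The first step uses lower semicontinuity at $z$, and the last uses upper semicontinuity at $x$. The set $F_0(x)-C$ is closed because $F_0(x)$ is compact, so it contains $a$. Thus $F_0(z)\preceq F_0(x)$.

For $\alpha=l$, the same chain with $(z,x_n)$ and $(x,y_n)$ interchanged, and with $+C$ in place of $-C$, again gives $F_0(z)\preceq F_0(x)$. In both cases, efficiency of $x$ yields $F_0(x)\preceq F_0(z)$. □

## 5. Conclusions

Under (H1)–(H3) and the converse property, upper convergence of efficient solutions follows from a Slater argument and a translation of one objective value. The only further requirement on the limit objective is that its values be bounded. Continuity and compact values enter only in the lower convergence theorem, where domination replaces the converse property.
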